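# On the Realization of Complete Reasons by Decision Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The *complete reason* for a decision is a formula whose prime implicants and prime implicates are the sufficient and necessary reasons for that decision. Darwiche and Ji showed that the complete reasons of decision graphs are monotone, ∨-decomposable NNFs, and based their algorithms on this form alone. We ask the converse question: given such an NNF, how large is the smallest decision graph that has it as a complete reason? The answer depends on the number of states per feature. With two states, the size can be exponential. With three, every such NNF of size $s$ over $n$ features is the complete reason of a decision graph of size $s^{O(\log n)}$, with no auxiliary features. With $d$ states, $3\le d\le n$, size $s^{O(\log n/\log d)}$ suffices for the NNFs that arise from decision graphs, and for all monotone, ∨-decomposable NNFs if the classifier may be a Decision-DNNF. These bounds are optimal up to constants in the exponents. We also obtain a strict hierarchy: for every fixed $d\ge3$, some complete reasons of small decision graphs with $d+1$ states require size $n^{\Omega(\log n)}$ with $d$ states, even if the classifier may be any d-DNNF. All lower bounds are unconditional.

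## 1 Introduction

One approach to explaining the decision of a classifier is to compute a single formula, the *complete reason*, and then extract explanations from it (Darwiche and Hirth 2020). This formula results from universally quantifying the instance out of its class formula (Darwiche and Marquis 2021). Darwiche and Ji (2022) gave a linear-size closed form for the complete reasons of decision graphs with discrete features. It is a monotone, ∨-decomposable NNF, and their algorithms for shortest necessary and sufficient reasons use only these two properties. Later work compiles random forests and Bayesian network classifiers in order to reach the same form (Ji and Darwiche 2026; Zhang and Darwiche 2026).

We study how much of this form is actually used by classifiers. If small decision graphs produced only a special subclass of these NNFs, one could hope for algorithms that exploit the subclass. We therefore start from the NNF and ask for a small classifier, over the same features, that has it as a complete reason.

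For decision trees the answer is simple. A tree with $L$ leaves yields at most $L$ necessary reasons (Darwiche and Ji 2022, Proposition 15). Conversely, any $L$ necessary reasons over $n$ features are produced by a tree of size $O(nL)$ with binary features. This correspondence with monotone CNFs underlies the hardness of enumerating sufficient reasons (de Colnet and Marquis 2022). It also shows that the number of states per feature hardly matters for trees.

To see why it may matter for graphs, consider Maya, who was denied a loan. She offers no collateral ($y$), has a low income ($i$), a temporary job ($j$) and poor credit ($c$). The classifier first tests collateral, which has three states. With no collateral, it denies the loan. With a house, it approves applicants who have a high income and a permanent job. With a guarantor, it approves those who have good credit. The complete reason for Maya's denial is
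$$y\vee\big((i\vee j)\wedge c\big).$$
This formula says that her collateral must change, but does not say to what. The graph uses that choice to select a conjunct, so it never has to evaluate both conjuncts together. A binary feature offers no such choice, since it can change in only one way.

We determine the power of this mechanism. Table 1 summarizes the results. An NNF is *linear* if each disjunction has at most one child that is not a literal or a constant, as in the closed form for decision graphs.

| Given NNF | Classifier | $d=2$ | $3\le d\le n$ |
|---|---|---|---|
| linear | decision graph | $2^{\Theta(n)}$ | $n^{\Theta(\log n/\log d)}$ |
| any | Decision-DNNF or d-DNNF | $2^{\Theta(n)}$ | $n^{\Theta(\log n/\log d)}$ |
| any | decision graph | $2^{\Theta(n)}$ | $n^{\Theta(\log n)}$ |

*Table 1: Worst-case size of a classifier with $d$ states per feature whose complete reason is a given monotone, ∨-decomposable NNF of size $n^C$, for a fixed and large enough $C$. The last lower bound is for infinitely many $n$.*

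Our main contributions are the upper bounds in the last column, the matching lower bound $n^{\Omega(\log n/\log d)}$, and a superpolynomial separation between $d$ and $d+1$ states for every $d\ge3$. The other lower bounds in the table rest on Boolean separations of a known kind (Bova et al. 2016; Razgon 2016).

We know of no earlier treatment of this question for decision graphs. Ji and Darwiche (2023) showed that complete reasons omit information about non-binary features, and introduced general reasons to retain it. Our results quantify an effect of this omission on succinctness. The closest work in complexity theory concerns read-once branching programs with a bounded total amount of nondeterminism (Bollig and Wegener 1999; Sauerhoff 1999; Savický and Sieling 2001). In our setting a choice is available only when a feature changes, and the hierarchy holds against all d-DNNFs. We credit the techniques we borrow as they arise. All proofs are given in the appendix.

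## 2 Classifiers and Their Complete Reasons

A classifier has features $X_1,\ldots,X_n$, each with at least two states, numbered from $0$. It is *$d$-ary* if no feature has more than $d$ states. We explain the decision on one instance $\delta$, and number the states so that $\delta$ sets every feature to $0$. We write $x_i$ for the literal $X_i=0$ and $\Delta$ for the class formula satisfied by $\delta$. The complete reason is $\forall\delta\cdot\Delta$. An instance $\omega$ satisfies it precisely when $\delta\cap\omega\models\Delta$ (Darwiche and Ji 2022, Proposition 9).

An instance $\omega$ *changes* the features in $\mathrm{ch}(\omega)=\{X_i:\omega[X_i]\ne0\}$. It is *contrary* if $\omega\not\models\Delta$. NNFs are represented as DAGs, size counts nodes and edges, and logarithms have base two unless indicated.

**Definition 1.** A *reason NNF* is a non-constant NNF over the literals $x_1,\ldots,x_n$ in which the children of each disjunction share no features. A set $F$ of features *violates* it if it evaluates to false when $x_i$ is false exactly for $X_i\in F$.

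Reason NNFs are thus the monotone, ∨-decomposable NNFs over the literals of $\delta$. Their minimal violating sets correspond to their prime implicates.

**Definition 2.** A classifier *realizes* a reason NNF $\Gamma$ iff $\forall\delta\cdot\Delta$ is equivalent to $\Gamma$.

Two classifiers that realize $\Gamma$ give the same necessary and sufficient reasons for the decision on $\delta$. They may have different numbers of states and may disagree on other instances.

**Proposition 1.** *A classifier realizes $\Gamma$ iff (a) $\mathrm{ch}(\omega)$ violates $\Gamma$ for every contrary instance $\omega$, and (b) every minimal violating set of $\Gamma$ equals $\mathrm{ch}(\omega)$ for some contrary instance $\omega$.*

For Maya, the minimal violating sets are {collateral, income, job} and {collateral, credit}. Condition (b) is met by choosing a house for the first and a guarantor for the second.

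We consider three representations of classifiers.

A *decision graph* has leaves labeled with classes and internal nodes that test features, with edges labeled by sets of states. We always assume the *weak test-once property*: on every path, the first test of a feature partitions all its states, and each later test partitions the set selected by the previous one. The graph is *test-once* if no path tests a feature twice, and *ordered* if, in addition, all paths respect one order of the features. The complete reason of a decision graph of size $S$, unless constant, is a linear reason NNF of size $O(S)$ (Darwiche and Ji 2022, Propositions 7 and 8).

A *Decision-DNNF* is a test-once decision graph with leaves $\top,\bot$ and one edge per state, which may also contain conjunctions whose children test disjoint sets of features. We take its models to be the contrary instances. Its complete reason has a closed form of linear size as well. One swaps $\top$ with $\bot$, turns conjunctions into disjunctions, and replaces a test of $X_i$ by $\Gamma_0\wedge\bigwedge_{j\ge1}(x_i\vee\Gamma_j)$, where $\Gamma_j$ is the result for the child of state $j$.

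A *d-DNNF* is an NNF whose conjuncts share no features and whose disjuncts are mutually exclusive. Its literals may be arbitrary sets of states of a feature. A *d-DNNF classifier* is a d-DNNF for either $\Delta$ or $\neg\Delta$. We allow both because their sizes can differ exponentially (arXiv:2612.32138). Decision-DNNFs and SDDs are special cases.

## 3 Realizing Complete Reasons with Three or More States

Our first main result is a converse to the closed forms above.

**Proposition 2.** *Let $\Gamma$ be a reason NNF of size at most $s$ over $n\le s$ features, and let $3\le d\le n$. Then $\Gamma$ is realized by*

*(a) a $d$-ary Decision-DNNF of size $s^{O(\log n/\log d)}$;*

*(b) a $d$-ary, test-once decision graph of size $s^{O(\log n/\log d)}$, if $\Gamma$ is linear;*

*(c) a ternary, test-once decision graph of size $s^{O(\log n)}$.*

*Each can be constructed in time that satisfies the same bound.*

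To verify that a set violates $\Gamma$, one must choose a child at each conjunction. By Proposition 1, a classifier may insist that these choices be encoded in the new states of the changed features. There are two obstacles. A changed feature carries only $\log(d-1)$ bits, which may be too few to record all choices. Moreover, the classifier needs a choice before it knows which features to test next.

We overcome both by verifying the violation in pieces of $\Theta(\log s/\log d)$ changed features. The choices inside a piece need no encoding, because a decision tree can remember the entire piece. The states of the piece then carry $\Theta(\log s)$ bits, which is enough to name the NNF nodes that delimit the next pieces. Remembering a piece costs $n^{O(\log s/\log d)}=s^{O(\log n/\log d)}$ nodes. We describe pieces using the gate quotients of Valiant et al. (1983), and part (c) uses the simulation of conjunctions by Beame et al. (2013).

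Taking $d=n$ gives two exact characterizations.

**Corollary 1.** *If the number of states is unrestricted then, up to polynomial-time translations, the non-constant complete reasons of decision graphs are exactly the linear reason NNFs, and those of Decision-DNNFs are exactly the reason NNFs.*

Hence, nothing is lost by designing algorithms for these NNFs instead of the classifiers, for any query that depends only on the complete reason. Even a polynomial-time algorithm restricted to ternary, test-once graphs would yield a quasipolynomial-time algorithm for all reason NNFs.

### Numeric Features

The graphs of Proposition 2 have one edge per state. We can therefore read the states as consecutive intervals and replace each test by a chain of $d-1$ threshold tests. This preserves the weak test-once property and changes the size by a constant factor. In particular, two thresholds per numeric feature suffice for part (c).

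## 4 The Cost of Having Fewer States

We next show that the dependence on $d$ in Proposition 2 cannot be improved, even with a much stronger representation of the classifier.

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. Let $3\le d<e$ be integers, and put*
$$\theta=1-\frac{\log(d-1)}{\log(e-1)},\qquad \kappa=\frac{\theta^3\log n}{\log d}.$$
*If $\kappa\ge1/c$, there is an ordered, $e$-ary decision graph with at most $n$ features and size $O(n^2)$ such that every $d$-ary decision graph or d-DNNF classifier that realizes its complete reason has size at least $n^{c\kappa}$.*

The choice $e=(d-1)^2+1$ gives $\theta=1/2$ and a lower bound of $n^{\Omega(\log n/\log d)}$ for a linear reason NNF of size $O(n^2)$. This matches Proposition 2(a,b). If $\kappa<1/c$ for this choice, the bound is only $n^{\Omega(1)}$, which holds because the classifier must mention every relevant feature. The choice $e=d+1$ gives the hierarchy.

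**Corollary 2.** *For every fixed $d\ge3$, some ordered decision graphs with $d+1$ states and size $O(n^2)$ have complete reasons whose smallest $d$-ary realizations have size $n^{\Theta(\log n)}$. This holds both for decision graphs and for d-DNNF classifiers.*

The graph in Proposition 3 has only $O(\log n)$ non-binary features. Giving $d$ states to all features therefore does not make up for removing one state from these few.

The necessary reasons of this graph encode singular $m\times m$ matrices over a prime field $\mathbb F_p$. The non-binary features name a nonzero vector, and the graph checks that it lies in the kernel. A classifier with fewer states has only $p^{(1-\varepsilon)m}$ ways to change the features of a necessary reason, for some $\varepsilon>0$. One of these ways must then work for a $p^{-(1-\varepsilon)m}$ fraction of the encodings of matrices of rank $m-1$, and for no encoding of an invertible matrix. We show that small d-DNNFs cannot distinguish the two ranks even this weakly.

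Singularity has been studied in communication complexity by Sun and Wang (2012) and by Sherstov and Storozhenko (2024), whose Fourier-analytic approach we follow. Theorem 1.1 of the latter covers advantages down to about $p^{-m/3}$. Separating consecutive values of $d$ requires advantage $p^{-(1-\varepsilon)m}$ for arbitrarily small $\varepsilon$, so we prove the needed estimate directly. Its polynomial argument is in the spirit of Koiran, Nesme, and Portier (2005). We pass from d-DNNFs to rectangles by adapting Bova et al. (2016), and use codes to handle many partitions at once, as in Ďuriš et al. (2004).

### Binary Features

Proposition 2 has no counterpart for two states.

**Proposition 4.** *There are ordered, ternary decision graphs with at most $n$ features and size $O(n^2)$ such that every binary decision graph or d-DNNF classifier that realizes their complete reason has size $2^{\Omega(n)}$.*

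This reflects the exponential gap between DNNF and d-DNNF (Bova et al. 2016). We include a short proof because our lemmas give it for both $\Delta$ and $\neg\Delta$. A full decision tree gives the matching upper bound.

### Reasons That Are Not Linear

Additional states do not improve Proposition 2(c). This follows from a lower bound of Razgon (2016).

**Proposition 5.** *For infinitely many $n$, there is a reason NNF of size $n^{O(1)}$ over $n$ features such that every decision graph that realizes it, with any number of states, has size $n^{\Omega(\log n)}$.*

## 5 Conclusion

We determined the worst-case size of a classifier with a prescribed monotone, ∨-decomposable complete reason. Three states per feature suffice for quasipolynomial size, whereas two may force exponential size. Each further state can save a superpolynomial factor. With unrestricted states, the closed forms for decision graphs and Decision-DNNFs characterize their complete reasons up to a polynomial. One quantitative question remains open. When $d$ grows with $n$, our bounds are tight for reducing $d^2$ states to $d$, but not for reducing $d+1$ states to $d$.

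## A Proofs

**Proof of Proposition 1.** An instance $\omega^\star$ falsifies $\forall\delta\cdot\Delta$ iff some contrary instance $\omega$ extends $\delta\cap\omega^\star$, that is, iff $\mathrm{ch}(\omega)\subseteq\mathrm{ch}(\omega^\star)$ for some contrary $\omega$. The classifier therefore realizes $\Gamma$ iff the violating sets of $\Gamma$ are exactly the supersets of the sets $\mathrm{ch}(\omega)$ with $\omega$ contrary. Since violating sets are closed under supersets, this is equivalent to (a) and (b). ∎

### Upper Bounds

We may assume that reason NNFs have no constants and have fan-in two. This preserves linearity and changes $s$ by a constant factor.

A *clause tree* at node $g$ is obtained by unfolding $g$, keeping one child of each conjunction and both children of each disjunction. A set violates $g$ iff it contains all features of some clause tree at $g$. A clause tree *with hole $h$* is defined in the same way, except that exactly one branch stops at node $h$ and contributes no feature. By ∨-decomposability, no feature occurs twice in a tree of either kind.

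A *task* is a pair $(g,\circ)$, whose trees are the clause trees at $g$, or a pair $(g,h)$, whose trees are those at $g$ with hole $h$. We consider only tasks that have a tree. The task $(g,g)$ has a single tree, which has no features. Let $\mathrm{var}(P)$ be the set of features that occur in trees of task $P$. A set *covers* $P$ if it contains all features of some tree of $P$.

A *plan* for $P$ is a list of tasks $(P_0;P_1,\ldots,P_r)$ of one of these forms:

1. $(P;\,)$, with $r=0$.
2. $((w,\circ);(g,w))$, if $P=(g,\circ)$.
3. $((g,u);(u,h))$, if $P=(g,h)$.
4. $((w,\circ);(g,u),(u_1,h),(u_2,w))$, if $P=(g,h)$ and $u$ is a disjunction with children $u_1,u_2$, in either order.

Any trees for $P_0,\ldots,P_r$ can be glued into a tree for $P$. Hence, a set that covers every $P_j$ covers $P$. Since the glued tree never repeats a feature, the sets $\mathrm{var}(P_j)$ are pairwise disjoint subsets of $\mathrm{var}(P)$. Each task has at most $4s^2$ plans, so there are at most $8s^4$ task–plan pairs.

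**Lemma 1.** *Let $T\ge2$. Every tree $\tau$ of a task $P$ is glued from trees $\tau_0,\ldots,\tau_r$ along some plan, where $\tau_0$ has at most $2T$ features, and at least $T$ features if $r>0$. If the NNF is linear and $P$ does not have a literal as its hole, then form 4 is not needed and none of $P_1,\ldots,P_r$ has a literal as its hole.*

**Proof of Lemma 1.** If $\tau$ has at most $2T$ features, use form 1. Assume it has more.

A tree without a hole and with at least $T$ features has a subtree with between $T$ and $2T$ features. To find it, descend to a child with the most features as long as there are more than $2T$. The root $w$ of this subtree is not a literal. If $P=(g,\circ)$, this gives form 2.

If $P=(g,h)$, consider the subtrees that hang off the path from the root to the hole. If one of them has at least $T$ features, choose $w$ inside it and use form 4, with $u$ the disjunction from which it hangs. Otherwise, walk down the path until the hanging subtrees already passed have at least $T$ features in total. They then have fewer than $2T$. Use form 3, with $u$ the node reached.

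If the NNF is linear and $h$ is not a literal, then no node on the path is a literal. Each hanging subtree is then a single literal, so form 4 does not arise. ∎

**Proof of Proposition 2.** Put $b=d-1\ge2$, $t=\lceil\log_b(4s^2)\rceil$ and $T=3t$. For each task, fix a map from $\{1,\ldots,b\}^t$ onto its plans. The states of $t$ changed features thus *name* a plan.

For a plan $\pi=(P_0;P_1,\ldots,P_r)$ of $P$, we define a circuit $D(P,\pi)$. It begins with a decision tree that tests the features of $\mathrm{var}(P_0)$ in order, and goes to $\bot$ as soon as more than $2T$ of them have changed. At every other leaf of this tree, let $Z$ be the set of changed features, and apply the first rule that fits:

- If $Z$ does not cover $P_0$, go to $\bot$.
- If $r=0$, go to $\top$.
- If $|Z|<T$, go to $\bot$.
- Split the first $T$ features of $Z$ into three groups of $t$. For $j\le r$, let $\pi_j$ be the plan of $P_j$ named by group $j$. Go to $\bigwedge_{j=1}^rD(P_j,\pi_j)$.

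In the last case $|\mathrm{var}(P_j)|\le|\mathrm{var}(P)|-T$, so the recursion terminates. We keep one copy of each $D(P,\pi)$. By induction and the disjointness noted above, $D(P,\pi)$ is a Decision-DNNF that tests only features in $\mathrm{var}(P)$. It has two further properties.

(i) If $\omega$ satisfies $D(P,\pi)$, then $\mathrm{ch}(\omega)$ covers $P$. Indeed, it covers $P_0$ by the first rule and $P_1,\ldots,P_r$ by induction.

(ii) For each tree $\tau$ of $P$, there are a plan $\pi$ and a model of $D(P,\pi)$ that changes exactly the features of $\tau$. Take $\pi$ and $\tau_0,\ldots,\tau_r$ from Lemma 1. By disjointness, the features of $\tau$ in $\mathrm{var}(P_j)$ are exactly those of $\tau_j$. For $j\ge1$, induction supplies a plan $\pi_j$ and nonzero states for the features of $\tau_j$. Give the features of $\tau_0$ nonzero states that name $\pi_1,\ldots,\pi_r$.

It remains to supply the first plan. The classifier begins with a decision tree that tests $X_1,X_2,\ldots$ until it has seen $t$ changed features or tested all features. At each leaf, condition $\Gamma$ on the tested features and propagate constants, obtaining $\Gamma'$. If $\Gamma'=\bot$, go to $\top$, and if $\Gamma'=\top$, go to $\bot$. Otherwise, $t$ changed features have been seen, and $\Gamma'$ is a reason NNF with at most $s$ nodes over the untested features. The changed features name a plan $\pi$ for $(\Gamma',\circ)$, and we continue with $D((\Gamma',\circ),\pi)$, constructed for $\Gamma'$.

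Condition (a) of Proposition 1 follows from (i). In particular, $\delta$ is not contrary. For condition (b), let $F$ be a minimal violating set of $\Gamma$. All instances that change exactly $F$ lead to the same $\Gamma'$, which is not $\top$. If $\Gamma'=\bot$, they are all contrary. Otherwise, the untested part of $F$ is a minimal violating set of $\Gamma'$, and hence is the feature set of a clause tree. Apply (ii) to this tree, and let the first $t$ changed features name the resulting plan. The classifier therefore realizes $\Gamma$.

*Part (a).* A node in any of our decision trees is determined by its depth and by $O(t)$ changed features with their states. Each tree thus has size $(nd)^{O(t)}$, and the total size is $s^4(nd)^{O(t)}$. Since $3\le d\le n\le s$, we have $t=O(\log s/\log d)$, so the size is $s^{O(\log n/\log d)}$. Bottom-up passes over the NNF determine which tasks have trees, compute the sets $\mathrm{var}(P)$, and decide covering. The construction time therefore satisfies the same bound.

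*Part (b).* Conditioning preserves linearity. By Lemma 1 we may omit all plans of form 4, and (ii) still holds for tasks that do not have a literal as their hole. Every conjunction now has one child, so the classifier is a test-once decision graph.

*Part (c).* Take $d=3$ and evaluate conjunctions sequentially. A node of the new graph consists of a node of the Decision-DNNF and a stack of pending task–plan pairs. At a conjunction, order the conjuncts by increasing $|\mathrm{var}(P_j)|$, start the first, and push the others so that they are popped in this order. At $\top$, pop and start a pair, or declare the instance contrary if the stack is empty. At $\bot$, return the class of $\delta$. The graph computes the same classifier, and it is test-once because conjuncts test disjoint features.

We claim that running task $P$ raises the stack by at most $2\log\max(1,|\mathrm{var}(P)|)$. Every conjunct but the last satisfies $\max(1,|\mathrm{var}(P_j)|)\le|\mathrm{var}(P)|/2$ and runs with at most two extra pairs on the stack. The last runs with none. The claim follows by induction. The stacks therefore multiply the size and time by at most $(8s^4+1)^{2\log n}=s^{O(\log n)}$. ∎

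### Lower Bounds

Propositions 3 and 4 use the same family of graphs. Let $q$ be a prime power and $k$ a positive multiple of $3$. Given linear forms $h_1,\ldots,h_r$ on $\mathbb F_q^k$, with $r\ge2$, and a set $Z\subseteq\mathbb F_q$, let
$$L=\{w\in\mathbb F_q^k:\ h_i(w)\in Z\text{ for some }i\}.$$
For $e\ge3$, put $\ell=\lceil\log_{e-1}r\rceil$. The features are $Y_1,\ldots,Y_\ell$ and $X_{j,a}$, for $1\le j\le k$ and $a\in\mathbb F_q$. A word $w$ is encoded by the set
$$F_w=\{Y_1,\ldots,Y_\ell,\ X_{1,w_1},\ldots,X_{k,w_k}\}.$$

**Lemma 2.** *There is an ordered, $e$-ary decision graph of size $O(r^2+rkq^2)$ whose complete reason $\Gamma_L$ has exactly the minimal violating sets $F_w$, $w\in L$. Its features $X_{j,a}$ are binary.*

**Proof of Lemma 2.** Give each $Y_i$ exactly $\min(e-1,r)$ nonzero states. A tree of size $O(r^2)$ tests these features and returns the class of $\delta$ if one is unchanged. Its other leaves are mapped onto $\{1,\ldots,r\}$. For index $i$, the graph reads the features $X_{j,a}$ in order of $j$. It checks that exactly one has changed for each $j$, and accumulates $h_i(w)$. This requires one bit and one field element of memory, so it takes $O(kq^2)$ nodes. The instance is contrary iff all checks succeed and $h_i(w)\in Z$. The sets changed by contrary instances are then exactly the $F_w$ with $w\in L$, and these are pairwise incomparable. ∎

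A *balanced rectangle* is a set $A\times B\subseteq\mathbb F_q^k$, where $A\subseteq\mathbb F_q^J$, $B\subseteq\mathbb F_q^{\{1,\ldots,k\}\setminus J}$ and $k/3\le|J|\le2k/3$. Different rectangles may use different sets $J$.

**Lemma 3.** *Suppose a $d$-ary decision graph or d-DNNF classifier of size $S$ realizes $\Gamma_L$. Then $L$ is a union of $(d-1)^{\ell+k}$ sets $L_\chi$ such that, for each $\chi$, either $L_\chi$ or its complement is a disjoint union of $O(2^kkqS)$ balanced rectangles.*

**Proof of Lemma 3.** Let $\chi\in\{1,\ldots,d-1\}^{\ell+k}$. It selects state $\chi_i$ for $Y_i$ and state $\chi_{\ell+j}$ for each $X_{j,a}$. If a feature lacks that state, it selects state $1$. Let $L_\chi$ contain the words $w$ for which changing exactly $F_w$, to the selected states, gives a contrary instance. Proposition 1(a) gives $L_\chi\subseteq L$, and Proposition 1(b) gives $\bigcup_\chi L_\chi=L$.

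Fix $\chi$. Set each $Y_i$ to its selected state, set any features not listed above to $0$, and restrict each $X_{j,a}$ to state $0$ and its selected state, which we rename $1$. A d-DNNF becomes a Boolean d-DNNF. In a decision graph, delete edges whose labels become empty and bypass nodes with one remaining edge. The labels for a feature are nested along every path, so its two states are separated at most once. The result is test-once, and hence gives a Boolean d-DNNF of size $O(S)$.

In both cases we have a d-DNNF over the $kq$ variables $X_{j,a}$ whose set $W$ of accepted words is $L_\chi$ or its complement. We may assume $W\neq\emptyset$. We may also assume that the circuit has no constants, has fan-in two, mentions all variables, and is smooth, meaning that the children of each disjunction mention the same variables. This takes $O(kqS)$ nodes (Darwiche 2001).

For $w\in W$, walk down from the root. At a disjunction, take the unique child satisfied by $w$. At a conjunction, take the child that mentions more of the $k$ variables set to $1$, breaking ties to the left. Stop at the first node $g$ that mentions at most $2k/3$ of them. By smoothness, the last step left a conjunction, so $g$ mentions more than $k/3$ of them. Let $J$ be the set of positions $j$ for which $g$ mentions $X_{j,w_j}$. The pairs $(g,J)$ partition $W$ into $O(2^kkqS)$ classes.

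We show that each class is a rectangle for $J$. Let $w,w'$ belong to the class, and let $w''$ agree with $w'$ on $J$ and with $w$ elsewhere. As an assignment, $w''$ agrees with $w'$ on the variables of $g$ and with $w$ on all other variables. Hence, $w''$ satisfies $g$. At each conjunction on the walk of $w$, the other child mentions no variable of $g$, so $w''$ satisfies it too. Thus $w''$ satisfies every node on this walk. These nodes and their conjoined siblings also mention equally many ones under $w$ and $w''$. By determinism, $w''$ follows the same walk, so it belongs to the class. ∎

For a function $f$ on a finite abelian group, write $f=\sum_\psi\hat f(\psi)\psi$ as a combination of characters, and put $\|\hat f\|_1=\sum_\psi|\hat f(\psi)|$. Call a linear map $M:\mathbb F_q^k\to\mathbb F_q^m$ *robust* if every $k/3$ of its columns span $\mathbb F_q^m$. For $W\subseteq\mathbb F_q^k$ and uniformly random $w$, define
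$$f_W(v)=\Pr[w\in W\mid M(w)=v].$$

**Lemma 4.** *If $M$ is robust and $W$ is a disjoint union of $R$ balanced rectangles, then $\|\hat f_W\|_1\le R$.*

**Proof of Lemma 4.** By additivity, it suffices to consider one rectangle $A\times B$. Write $M(w)=U+V$, where $U$ is the contribution of the positions in $J$. By robustness, $U$ and $V$ are independent and uniform. Let $\alpha(u)=\Pr[w_J\in A\mid U=u]$, and define $\beta$ likewise for $B$ and $V$. Then $f_W(v)=\mathbb E_u[\alpha(u)\beta(v-u)]$, so $\hat f_W=\hat\alpha\hat\beta$. Cauchy–Schwarz and Parseval give $\|\hat f_W\|_1\le(\mathbb E\alpha^2\,\mathbb E\beta^2)^{1/2}\le1$. ∎

**Lemma 5.** *Let $p$ be prime and let $f:\mathbb F_p^{m\times m}\to[0,1]$ satisfy $\|\hat f\|_1\le R$. Let $\varphi(j)$ be the mean of $f$ over matrices of rank $m-j$. For an integer $1\le D\le(m-1)/2$, put $\eta=64(m+1)Rp^{-D^2/2}$. Then*
$$|\varphi(1)-\varphi(0)|\le20(1+\eta)\,p^{2D+1-m}+2\eta .$$

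**Proof of Lemma 5.** We approximate $\varphi(j)$ by a polynomial of degree at most $D$ in $p^j$, and then interpolate.

The characters are $\psi_N(A)=\exp(2\pi\sqrt{-1}\,\mathrm{tr}(N^{\mathsf T}A)/p)$. Let $\lambda_\rho(j)$ be the mean of $\psi_N(A)$ over $N$ of rank $\rho$ and $A$ of rank $m-j$. For invertible $G,H$, the map $(A,N)\mapsto(GAH,\,G^{-\mathsf T}NH^{-\mathsf T})$ preserves $\psi_N(A)$. The mean is therefore the same if either $N$ or $A$ is held fixed.

Let ${a\brack i}$ be the number of $i$-dimensional subspaces of $\mathbb F_p^a$. Since $\prod_{l\ge1}(1-p^{-l})\ge1/4$, we have $p^{i(a-i)}\le{a\brack i}\le4p^{i(a-i)}$ for $0\le i\le a$. The number of matrices of rank $\rho$ is
$$K_\rho={m\brack \rho}\prod_{l=0}^{\rho-1}(p^m-p^l)\ \ge\ \tfrac14\,p^{\rho(m-\rho)+m\rho}.$$

Fix $A$ of rank $m-j$ and a subspace $U$ of dimension $i$. The sum of $\psi_N(A)$ over all $N$ with rows in $U$ is $p^{mi}$ if $U\subseteq\ker A$, and $0$ otherwise. Möbius inversion in the lattice of subspaces, summed over row spaces of dimension $\rho$, gives
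$$K_\rho\,\lambda_\rho(j)=\sum_{i=0}^{\rho}(-1)^{\rho-i}\,p^{\binom{\rho-i}{2}}{m-i\brack \rho-i}\,p^{mi}{j\brack i}.\tag{1}$$
For all $j\ge0$, we have ${j\brack i}=\prod_{l=0}^{i-1}(p^j-p^l)/(p^i-p^l)$. Hence, $\lambda_\rho(j)$ is a polynomial in $p^j$ of degree at most $\rho$.

A nonzero term of (1) has $i\le j$. Put $u=\rho-i$. After division by $K_\rho$, the term has absolute value at most $64p^E$, where
$$
\begin{aligned}
E&=\binom u2+u(m-\rho)+mi+i(j-i)-\rho(m-\rho)-m\rho\\
&=\binom u2-u(m-i)-i(m-j)\ \le\ -\frac{\rho(m-j)}2 .
\end{aligned}
$$
The inequality uses $u\le m-i$ and $m-i\ge m-j$. Thus $|\lambda_\rho(j)|\le64(m+1)p^{-D^2/2}$ whenever $\rho>D$ and $j\le m-D$.

Now $\varphi(j)=\sum_N\hat f(\psi_N)\lambda_{\operatorname{rank}N}(j)$. The terms with $\operatorname{rank}N\le D$ define a polynomial $Q$ of degree at most $D$ such that
$$|\varphi(j)-Q(p^j)|\le\eta\qquad(0\le j\le m-D).\tag{2}$$

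We interpolate $Q$ at the points $y_l=p^{m-2D+l}$, for $0\le l\le D$:
$$Q(y)=\sum_{l=0}^{D}Q(y_l)\,c_l\prod_{i\ne l}\Big(1-\frac{y}{y_i}\Big),\qquad c_l=\prod_{i\ne l}\frac1{1-p^{\,l-i}} .$$
By (2), $|Q(y_l)|\le1+\eta$. The factors of $c_l$ with $i>l$ have product at most $4$, so $|c_l|\le4\prod_{a=1}^l(p^a-1)^{-1}$. Therefore $\sum_l|c_l|\le4(1+1+\frac13+\frac19+\cdots)=10$.

For $y\in\{1,p\}$ we have $y\le y_0$, so each product $\prod_{i\ne l}(1-y/y_i)$ lies in $[1-2p/y_0,\,1]$. It follows that $|Q(p)-Q(1)|\le20(1+\eta)p/y_0$. Applying (2) at $j=0$ and $j=1$ completes the proof. ∎

**Proof of Proposition 3.** By Bertrand's postulate, choose a prime $p$ with $d^{16/\theta}\le p\le4d^{16/\theta}$. Then $p>80$ and $\log p\le(18/\theta)\log d$. Put
$$m=\Big\lfloor\frac{\log n}{2\log p}\Big\rfloor,\qquad q=p^m,\qquad k=3m .$$
We have $\theta^2m\ge\kappa/36-1$. For small enough $c$, this gives $\theta^2m\ge\kappa/72\ge8$ and $n^{1/4}\le q\le n^{1/2}$.

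Choose distinct $a_1,\ldots,a_k\in\mathbb F_q$, and define $M:\mathbb F_q^k\to\mathbb F_q^m$ by
$$M(w)_i=\sum_{j=1}^k w_j\,a_j^{\,i-1}\qquad(1\le i\le m).$$
Any $m$ columns form an invertible Vandermonde matrix, so $M$ is robust. Fix a basis of $\mathbb F_q$ over $\mathbb F_p$. Writing the entries of $M(w)$ as columns in this basis identifies $M(w)$ with a matrix in $\mathbb F_p^{m\times m}$.

Take $Z=\{0\}$ and the $r=q-1$ forms $h_z(w)=\sum_iz_iM(w)_i$, for nonzero $z\in\mathbb F_p^m$. Then $L$ is the set of words for which the matrix $M(w)$ is singular. The graph of Lemma 2 has $\ell+3mq\le q^2\le n$ features and size $O(mq^3)=O(n^2)$.

Suppose a $d$-ary classifier of size $S$, of either kind, realizes $\Gamma_L$. Put $b=d-1$. By the definitions of $\ell$ and $\theta$, we have $b^\ell\le bq^{1-\theta}$. The number of sets in Lemma 3 is therefore
$$b^{\ell+3m}\le q^{1-\theta}b^{4m}\le q^{1-3\theta/4}.$$
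Put $\gamma=q^{-1+3\theta/4}$. The functions $f_{L_\chi}$ all vanish on invertible matrices, and their sum is at least $1$ on every singular matrix. One of them thus has $\varphi(0)=0$ and $\varphi(1)\ge\gamma$. Complementing $L_\chi$ replaces $f_{L_\chi}$ by $1-f_{L_\chi}$, which preserves $|\varphi(1)-\varphi(0)|$. Lemmas 3 and 4 therefore give a function $f$ with values in $[0,1]$ such that
$$|\varphi(1)-\varphi(0)|\ge\gamma,\qquad\|\hat f\|_1\le R=O(2^{3m}mqS)=O(q^3S).$$

Apply Lemma 5 with $D=\lfloor\theta m/4\rfloor$. Since $\theta m\ge8$, we have $1\le\theta m/8\le D\le(m-1)/2$. If $\eta\le\gamma/4$, the lemma would give
$$\gamma\le40p\,q^{-1+\theta/2}+\frac\gamma2=\Big(40p^{1-\theta m/4}+\frac12\Big)\gamma\le\Big(\frac{40}p+\frac12\Big)\gamma<\gamma .$$
Hence, $\eta>\gamma/4\ge1/(4q)$, and
$$R\ \ge\ \frac{p^{D^2/2}}{256(m+1)q}\ \ge\ \frac{q^{\theta^2m/128}}{256(m+1)q}.$$
It follows that $S=\Omega(q^{\theta^2m/128-5})$, with an absolute implied constant. Since $\theta^2m\ge\kappa/72$, $q\ge n^{1/4}$ and $\kappa\ge1/c$, we get $S\ge n^{c\kappa}$ for small enough $c$. ∎

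**Proof of Proposition 4.** Let $q=2^{16}$, let $m$ be a positive multiple of $3$, and put $k=4m$. A matrix $M\in\mathbb F_q^{m\times k}$ fails to be robust only if some nonzero row vector annihilates $k/3$ of its columns. For a uniformly random matrix, this has probability at most $q^m2^kq^{-k/3}=2^{-4m/3}<1$. Fix a robust $M$.

Identify the additive group of $\mathbb F_q$ with $\mathbb F_2^8\times\mathbb F_2^8$, and let $Z=\{(u,v):u\cdot v=1\}$. Take $e=3$ and the $r=m$ forms $h_i(w)=M(w)_i$. The graph of Lemma 2 has $\Theta(m)$ features and size $O(m^2)$. Choose $m$ as large as possible so that there are at most $n$ features.

Let $W$ be the complement of $L$. Then $f_W(v_1,\ldots,v_m)=\prod_ig(v_i)$, where $g$ is the indicator of $\mathbb F_q\setminus Z$, namely $g(u,v)=(1+(-1)^{u\cdot v})/2$. All $2^{16}$ Fourier coefficients of $(-1)^{u\cdot v}$ have absolute value $2^{-8}$, so $\|\hat g\|_1\ge127$. Hence, $\|\hat f_W\|_1\ge127^m$ and $\|\hat f_L\|_1\ge127^m-1$.

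For $d=2$, Lemma 3 has a single set $L_\chi=L$. By Lemma 4, a binary realization of size $S$ satisfies $127^m-1=O(16^mmS)$. Thus $S=2^{\Omega(m)}=2^{\Omega(n)}$. ∎

**Proof of Proposition 5.** A *nondeterministic read-once branching program* is a DAG with one source and one sink, some of whose edges are labeled by literals, such that no path mentions a variable twice. It accepts an assignment iff that assignment satisfies all labels on some source–sink path. Razgon (2016, Section 6) gives an infinite family of monotone 2-CNFs $\phi$ over $n$ variables that have Decision-DNNFs of size $O(n^5)$ but require such programs of size $n^{\Omega(\log n)}$.

Write the Decision-DNNF for $\phi$ as an NNF and replace its negative literals by $\top$. This preserves the function. Indeed, expanding the original circuit gives consistent terms that imply $\phi$, and their positive parts also imply $\phi$ by monotonicity. Now swap $\wedge$ with $\vee$ and $\top$ with $\bot$, and rename the variables $x_1,\ldots,x_n$. The result is a reason NNF $\Gamma$ of size $O(n^5)$. A set violates $\Gamma$ iff setting exactly its variables to true satisfies $\phi$.

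Suppose a decision graph of size $S$ realizes $\Gamma$. Its closed form is a linear reason NNF of size $O(S)$ equivalent to $\Gamma$, which we may take to have no constants and fan-in two. We turn it into a program with the root as source. A conjunction gets unlabeled edges to its children. A disjunction $x_i\vee\alpha$ gets an edge to $\alpha$, and a literal $x_i$ gets an edge to the sink, each labeled by the $i$th variable of $\phi$. The program is read-once by ∨-decomposability. Its source–sink paths correspond to clause trees, so it computes $\phi$. Hence, $S=n^{\Omega(\log n)}$. ∎
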